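# How Far a Free Step Size and Extra Momentum Terms Can Take Nesterov's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safavi, Joshi, França and Bento tuned Nesterov's accelerated method (NAM) for the step size $1/L$. On smooth strongly convex functions with condition number $\kappa$, their rate is $1-c/\sqrt\kappa+O(1/\kappa)$ with $c=1/\sqrt2$, while the oracle limit is $c=1$. We study how much of this difference can be recovered with a free step size and $n$ constant momentum terms. For $n=2$ we give an explicit tuning whose rate is at most $1-\sqrt{12/(13\kappa)}$ for every $\kappa>1$, and we prove that no tuning improves the constant $\sqrt{12/13}$ as $\kappa\to\infty$. Letting first $\kappa\to\infty$ and then $n\to\infty$, we prove that the best constant is $1-(8/81+o(1))\,3^{-n}$. A gap of this order forces the step size to approach $9/(8L)$. Our lower bounds concern the true worst case over all dimensions and initial points, so they apply to every proof technique.

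## I. Introduction

We are interested in solving
$$\min_{x\in\mathbb R^p} f(x)$$
for objectives of the following kind.

**Assumption 1.** The function $f$ lies in $S_p(m,L)$, the class of $m$-strongly convex functions on $\mathbb R^p$ with $L$-Lipschitz gradient. Its minimizer is $x_*$, and $\kappa=L/m>1$.

NAM extrapolates from its past iterates and takes a gradient step from the resulting point. Algorithm 1 does the same with a longer history. The case $n=1$ is NAM.

> **Algorithm 1** (constant parameters $\alpha>0$ and $\beta_1,\dots,\beta_n\in\mathbb R$)
>
> Choose $x_{-n},\dots,x_0$. For $t=1,2,\dots$ set
> $$y_t=x_{t-1}+\sum_{j=1}^n\beta_j(x_{t-j}-x_{t-j-1}),\qquad x_t=y_t-\alpha\nabla f(y_t).$$

We call $\tau\in(0,1)$ a *rate* of a tuning if $\|x_t-x_*\|=O(\tau^t)$ for every $p$, every $f\in S_p(m,L)$ and all initial points. Let $\tau_n(\kappa)$ be the infimum of the rates of all tunings, and define
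$$\underline c_n=\liminf_{\kappa\to\infty}\sqrt\kappa\,(1-\tau_n(\kappa)),\qquad \overline c_n=\limsup_{\kappa\to\infty}\sqrt\kappa\,(1-\tau_n(\kappa)).$$

For $n=1$ and $\alpha=1/L$, Safavi et al. [1] solved the semidefinite program of the Integral Quadratic Constraints (IQC) framework [2] and found the rate
$$\tau_S=\sqrt{1-\sqrt{2\kappa-1}/\kappa},$$
whose constant is $1/\sqrt2\approx0.707$. They observed that their step size might be suboptimal, and asked for better explicit rates together with proofs that these cannot be improved. It is now known that freeing the step size gives $\underline c_1=\overline c_1=\sqrt{2/3}\approx0.816$ [3].

In unrestricted dimension no first order method beats $1-1/\sqrt\kappa$ [4]. The triple momentum method attains this rate [5], but it is not an instance of Algorithm 1: it evaluates the gradient at one point and steps from another.

Our contribution is to measure how close Algorithm 1 comes to this limit. We prove that
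$$\underline c_2=\overline c_2=\sqrt{12/13}\approx0.961,$$
with an explicit tuning for each $\kappa$. We also prove that $\underline c_n$ and $\overline c_n$ both equal
$$1-\Big(\frac8{81}+o(1)\Big)3^{-n}\qquad(n\to\infty).$$
Thus the gap never closes, and asymptotically each further momentum term removes two thirds of it.

## II. Related Work

Our upper bounds use the weighted off-by-one IQC of [2] in the frequency domain, as Gannot [6] does. Lessard and Seiler [7] obtain the triple momentum rate by optimizing IQC certificates over linear methods with arbitrary memory.

Extrapolation from several past iterates appears in [8] and [9]. The faster tunings of [9] lose robustness and are safeguarded by restarts.

Pokutta and Stellato [10] characterize the exact rate of NAM with its standard tuning, using mixtures of planar spirals. Earlier, Kharitenko and Scherer [11] showed by duality that Zames–Falb multipliers give an exact stability test when the dimension is unrestricted.

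The closest work is that of Pasechnyuk-Vilensky and Takáč [3]. Besides finding the constant for $n=1$, they extend the duality between spirals and multipliers to all stationary linear methods. The first half of the proof of Theorem 6 is a version of this known duality. They also show that, under quadratic stability and the limiting off-by-one condition, only the triple momentum transfer function has the largest effective step. Their "half-step rule" is the analogue of the inequality $\gamma\le1/3$ in our proof of Theorem 8. To our knowledge, the free-step optimum for $n=2$ and its asymptotics in $n$ are new.

## III. Main Results

We rescale and translate so that $L=1$, $m=1/\kappa$, $x_*=0$ and $f(0)=0$. We write $\mathbb D$ for the open unit disc, $\mathbb T$ for its boundary, and $\operatorname{avg}$ for the mean over $\mathbb T$. We put
$$F_0(w)=\frac{1+w}{1-w},\qquad\text{so that}\qquad F_0(e^{i\theta})=i\cot(\theta/2).$$
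A *Carathéodory function* is a holomorphic $F$ on $\mathbb D$ with real coefficients, $F(0)=1$ and $\operatorname{Re}F\ge0$. We recall two classical facts.

**Theorem 2** ([12], [13]).

(a) *The convex functions with $1$-Lipschitz gradient are exactly the envelopes $\psi(\xi)=\min_v\{\varphi(v)+\frac12\|\xi-v\|^2\}$ of closed proper convex functions $\varphi$. Moreover, $u=\nabla\psi(\xi)$ if and only if $u\in\partial\varphi(\xi-u)$.*

(b) *Every Carathéodory function has the form $F=1+2\sum_{j\ge1}w^j\int\cos j\theta\,d\sigma$ for a symmetric probability measure $\sigma$ on $\mathbb T$.*

We call the mass $\sigma_0$ of $\sigma$ at $\theta=0$ the *atom* of $F$. As $x$ increases from $0$ to $1$,
$$\frac{F(x)}{F_0(x)}=\int\frac{(1-x)^2}{|e^{i\theta}-x|^2}\,d\sigma\quad\text{decreases from $1$ to $\sigma_0$.}\tag{1}$$

By (a), our normalized objectives are exactly the functions
$$f(y)=\frac m2\|y\|^2+\frac{\psi(\alpha(1-m)y)}{\alpha^2(1-m)},\qquad \varphi\ge0,\quad\varphi(0)=0.\tag{2}$$
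Let $D$ be the delay operator, and define
$$\Pi(\zeta)=(1-\zeta)\Big(1-\sum_{j=1}^n\beta_j\zeta^j\Big),\qquad P_\lambda=\alpha\lambda+(1-\alpha\lambda)\Pi.$$
Given a sequence $x$, put $y=x-\Pi(D)x$, $g=(y-x)/\alpha$, and
$$u=\alpha(g-my)=-P_m(D)x,\qquad v=\alpha(y-g)=P_1(D)x.\tag{3}$$
Then $x$ is a run of Algorithm 1 on (2) if and only if $u_t\in\partial\varphi(v_t)$ for all $t\ge1$.

We will describe tunings by a number $h>0$ and a real polynomial $Q$ with $Q(0)=1$, $Q(1)>0$ and $\deg Q\le n-1$. We call this a *pair*, and attach to it
$$H(w)=\frac{h}{(1-w)Q(w)}-(h-1)(1-w),\qquad \varepsilon=1-\frac h{2Q(1)},$$
$$b=1-\frac1h,\qquad d(w)=\frac{1+w+(h-1)(1-w)^2}{h}=1+(1-3b)w+bw^2.$$
These quantities satisfy
$$h/Q=hd+(1-w)(H-F_0).\tag{4}$$

We reach the main result, Theorem 10, through several intermediate ones. The first turns a pair into a tuning.

**Theorem 3.** *Let $\tau\in(0,1)$, and let $(h,Q)$ be a pair with $Q$ zero-free on $\overline{\mathbb D}$. Suppose that $q=(1-\tau)(1-\tau^2)Q(\tau)<1$ and that*
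$$F(w)=\frac h{(1-w)Q(w)}-(h-1)(1-\tau w)$$
*has nonnegative real part on $\mathbb T\setminus\{1\}$. For $\kappa=1+h(1/q-1)$, choose*
$$\alpha=\frac qm,\qquad \Pi(\zeta)=\frac{(1-\tau\zeta)(1-\tau^2\zeta)Q(\tau\zeta)-q}{1-q}.\tag{5}$$
*Then $\|x_t\|\le C_0C_1\tau^t$, where $C_0=\max_{-n\le j\le0}\|x_j\|$ and $C_1$ depends only on $\tau,h,Q,n$. This tuning has no smaller rate, and $\kappa(1-\tau)^2\ge1-\varepsilon$.*

*Proof.* Since $\Pi(0)=1$, $\Pi(1)=0$ and $\deg\Pi\le n+1$, equation (5) defines a tuning. It satisfies
$$P_m(w/\tau)=(1-w)(1-\tau w)Q(w),\qquad P_1=h-(h-1)P_m.$$
The function $F-(1-\varepsilon)F_0$ is holomorphic on $\overline{\mathbb D}$ and has nonnegative real part on $\mathbb T$. Hence $F$ is a Carathéodory function with atom $1-\varepsilon>0$. Since $F(\tau)=(1-\tau^2)\kappa$, (1) gives $\kappa(1-\tau)^2\ge1-\varepsilon$.

Extend a run by $x_t=0$ for $t<-n$, and define $u,v$ by (3). Let a hat denote multiplication by $\tau^{-t}$, so that $(1-\tau D)\hat v=-F(D)\hat u$. For $t\ge2$, add the subgradient inequalities from $v_t$ to $v_{t-1}$ and from $v_t$ to $0$, with weights $\tau^2$ and $1-\tau^2$. This gives
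$$\varphi(v_t)-\tau^2\varphi(v_{t-1})\le\langle u_t,v_t-\tau^2v_{t-1}\rangle.$$
Multiply by $\tau^{-2t}$ and sum over $2\le t\le N$. We have $\varphi\ge0$ and $\varphi(v_1)\le\langle u_1,v_1\rangle$, and all vectors with $t\le1$ are $O(C_0)$. Therefore, with $C$ independent of $N$ and $f$,
$$CC_0^2\ge\sum_{t\le N}\langle\hat u_t,(F(D)\hat u)_t\rangle=\int\Big\|\sum_{t\le N}\hat u_te^{it\theta}\Big\|^2d\sigma\ge(1-\varepsilon)\Big\|\sum_{t\le N}\hat u_t\Big\|^2.$$
The last sum equals $-((1-\tau D)Q(D)\hat x)_N$. The coefficients of $1/((1-\tau w)Q)$ are absolutely summable, so $\hat x=O(C_0)$.

Finally, $x_t=\tau^t$ is a run on $mx^2/2$, so no smaller rate holds. ∎

For two momentum terms this yields explicit formulas.

**Theorem 4.** *For $\tau\in(0,1)$ let*
$$\gamma=\frac1{1+\sqrt{2+2/\tau}},\qquad \frac1h=1-\frac1{2(1+\gamma)(1+\tau)},\qquad q=(1-\tau)(1-\tau^2)(1-\gamma\tau).$$
*For every $\kappa>1$, the equation $\kappa=1+h(1/q-1)$ has a solution $\tau$. It is the smallest rate of the tuning*
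$$\alpha=\frac qm,\qquad\beta_1=\frac{\tau^2(\tau+\gamma+\gamma\tau-\gamma\tau^2)}{1-q},\qquad\beta_2=-\frac{\gamma\tau^4}{1-q},$$
*and it satisfies $\tau\le1-\sqrt{12/(13\kappa)}$.*

*Proof.* The expression $1+h(1/q-1)$ is continuous in $\tau$ and tends to $1$ and $\infty$ at the two endpoints, so a solution exists. The stated tuning is (5) with $Q=1-\gamma w$. The definition of $\gamma$ gives $0<\gamma<1/3$ and
$$1+\tau=\frac{(1-\gamma)^2}{1-2\gamma-\gamma^2},\qquad1-\tau=\frac{(1-3\gamma)(1+\gamma)}{1-2\gamma-\gamma^2}.$$
With $X=\cos\theta$, we have
$$\frac{\operatorname{Re}F(e^{i\theta})}h=\frac12-\frac{\gamma(1+\gamma)}{2(1+\gamma^2-2\gamma X)}-\frac{1-\tau X}{2(1+\gamma)(1+\tau)}.$$
This is concave in $X$ and vanishes at $X=\pm1$, so it is nonnegative. Theorem 3 applies, and the bound on $\tau$ follows from
$$\frac1{1-\varepsilon}=\frac{2(1-\gamma)}h=1+\frac{2\gamma^3}{1-\gamma^2}\le\frac{13}{12}.\qquad∎$$

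We next construct good pairs for large $n$.

**Theorem 5.** *For all large $n$ there is a pair with $Q$ zero-free on $\overline{\mathbb D}$ such that*
$$\inf_{\mathbb T\setminus\{1\}}\operatorname{Re}H>0,\qquad\varepsilon=\Big(\frac{16}{81}+o(1)\Big)3^{-n}.$$

*Proof.* For $\vartheta\in[\pi/n,5\pi/n]$, let $\rho>0$ solve $1-3\rho^2=2\rho\cos\vartheta$. Put $b=\rho^2$, $h=1/(1-b)$ and $z=-\rho e^{i\vartheta}$. Then $d(w)=(1-zw)(1-\bar zw)$. Since $\rho=\frac13+O(n^{-2})$, we have $h\to9/8$ and $\rho^n\sim3^{-n}$.

Let $S_0$ be the Taylor polynomial of $(1+w/3)^{-3}$ of degree $\lfloor n/3\rfloor$, and set
$$S(w)=S_0(w)+w^nS_0(1/w),\qquad V(w)=A\big(S(w)S(1/w)+1/n\big).$$
We determine the scalar $A$ by
$$2(1-1/z)\,d(z)\,V(z)=h.\tag{6}$$
Uniformly in $\vartheta$, we have $d(z)\to(8/9)^2$ and $z^nV(z)/A=S(z)^2+z^n/n\to(9/8)^6$. Hence $A=(64/729+o(1))z^n$. The argument of $z^n$ moves through $4\pi$, so by continuity we can fix $\vartheta$ with $A>0$.

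Let $G$ be the real polynomial of degree at most $n+2$ defined by
$$G(w)+G(1/w)=2d(w)d(1/w)V(w),$$
and let $\eta=G(0)=\operatorname{avg}(|d|^2V)$. The two parts of $dS$ involve disjoint sets of monomials, and $dS_0\to(1+w/3)^{-1}$ uniformly on $\mathbb T$. Thus
$$\eta=\Big(2\cdot\frac98+o(1)\Big)A=\Big(\frac{16}{81}+o(1)\Big)3^{-n}.$$
On $\mathbb T$, $\operatorname{Re}G=|d|^2V$ is at least a positive constant times $\eta/n$. In particular, the coefficients of $G$ have modulus at most $2\eta$.

Put $J=(1-w)G-\eta(1+w)$. Let $Q$ be the Taylor polynomial of degree $n-1$ of
$$Y=\frac{hd-J}{hd^2}=\frac{h-2(1-w)d(1/w)V(w)}{hd(w)}+\frac{(1-w)G(1/w)+\eta(1+w)}{hd(w)^2}.$$
Since $J(0)=0$, we have $Q(0)=1$.

We now bound the discarded coefficients. By (6) and its conjugate, the first term on the right is holomorphic for $|w|\ge1$, and it is $O(|w|^{n-1})$ at infinity. Its Fourier coefficients of index $j\ge n$ therefore vanish. The second term is holomorphic for $1\le|w|\le2$ and is $O(\eta)$ on $|w|=2$. So the $j$th coefficient of $Y$ is $O(\eta2^{-j})$ for $j\ge n$.

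On $\overline{\mathbb D}$, both $J$ and $J'$ are $O(n^2\eta)$. Hence $Q\to(1+w/3)^{-2}$ uniformly there, and $Q$ is zero-free. From $h/Y=hd+J+J^2/(hd-J)$ we obtain
$$h/Q=hd+J+E,\qquad\max_{\overline{\mathbb D}}(|E|+|E'|)=O(n^4\eta^2+n2^{-n}\eta)=o(\eta/n).$$
By (4), $H=(1-\eta)F_0+G+E/(1-w)$. On $\mathbb T\setminus\{1\}$,
$$\operatorname{Re}\frac{E(w)}{1-w}=\frac{E(1)}2+\operatorname{Re}\frac{E(w)-E(1)}{1-w}=o(\eta/n),$$
so $\inf\operatorname{Re}H>0$. Lastly, $h/Q(1)=2-2\eta+E(1)$, which gives $\varepsilon\sim\eta$. ∎

We turn to lower bounds. The next result applies to every tuning that has a rate.

**Theorem 6.** *Suppose that a tuning has a rate smaller than $\tau<1$. Then $P_m(w/\tau)$ and $P_1(w/\tau)$ are zero-free on $\overline{\mathbb D}$. Put $T(w)=P_1(w/\tau)/P_m(w/\tau)$. There are series*
$$M_+=1-\sum_{j\ge1}a_jw^j,\qquad M_-=1-\sum_{j\ge1}e_jw^j$$
*such that $TM_+/M_-$ is a Carathéodory function and*
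$$a_j,e_j\ge0,\qquad\sum_ja_j\tau^{-j}\le1,\qquad\sum_je_j<1,\qquad e_j\ge a_1e_{j+1}.\tag{7}$$

*Proof.* For $\lambda\in\{m,1\}$, a zero $\zeta$ of $P_\lambda$ gives the run $x_t=\zeta^{-t}$ on $\lambda|x|^2/2$ in $\mathbb C=\mathbb R^2$. This proves the first claim.

Let $\mathcal M$ be the set of functions $M=1-\sum_{k\ne0}\mu_kw^k$ with
$$\mu_k\ge0,\qquad\sum\mu_k\tau^k\le1,\qquad\sum\mu_k\tau^{-k}\le1.$$
It is convex, and it is compact in $\ell^1$ because $\mu_k\le\tau^{|k|}$. We claim that some $M\in\mathcal M$ has $\operatorname{Re}(MT)\ge0$ on $\mathbb T$.

Suppose not. By compactness there are finitely many $w_i\in\mathbb T$ such that each $M$ fails at one of them. Separating the set of vectors $(\operatorname{Re}(MT)(w_i))_i$ from the nonnegative orthant gives weights $\nu_i\ge0$ with
$$\Gamma_0>\sum_{k\ne0}\mu_k\Gamma_k\quad\text{for all }M\in\mathcal M,\qquad\Gamma_k=-\sum_i\nu_i\operatorname{Re}\big(w_i^kT(w_i)\big).\tag{8}$$
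Then there is a real $s$ such that
$$\Gamma_k\le s\tau^{-k}+(\Gamma_0-s)\tau^k\qquad\text{for all }k\in\mathbb Z.\tag{9}$$
Indeed, positive indices bound $s$ from below and negative indices bound it from above. If these bounds were incompatible, some $s$ would violate (9) at two indices $k>0>-j$. There are positive $\mu_k,\mu_{-j}$ with
$$\mu_k\tau^k+\mu_{-j}\tau^{-j}=\mu_k\tau^{-k}+\mu_{-j}\tau^j=1.$$
Adding the two violated inequalities with these weights contradicts (8).

Now let $x_t$ have complex coordinates $\sqrt{\nu_i}\,(\tau/w_i)^t/P_m(w_i/\tau)$, and regard it as a real vector. By (3), $\langle u_t,v_{t-k}\rangle=\tau^{2t-k}\Gamma_k$. So (9) says that
$$s\tau^{2t'}\ge s\tau^{2t}+\langle u_t,v_{t'}-v_t\rangle\qquad\text{for all }t,t'.$$
Consequently, the finite convex function
$$\varphi(v)=\sup_{t\ge1}\{s\tau^{2t}+\langle u_t,v-v_t\rangle\}$$
has $\varphi(v_t)=s\tau^{2t}$ and $u_t\in\partial\varphi(v_t)$ for $t\ge1$. Letting $t\to\infty$ shows that $\varphi\ge0$ and $\varphi(0)=0$. Thus $x$ is a run on the objective (2) with $\|x_t\|=\tau^t\|x_0\|\ne0$. This contradicts the hypothesis and proves the claim.

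We now apply the Wiener–Hopf factorization for random walks [14] to $M$. Since $\sum\mu_k\le2/(\tau+\tau^{-1})<1$, the series
$$-\log M=\sum_{i\ge1}\frac{(1-M)^i}{i}=\sum_{k\in\mathbb Z}\ell_kw^k$$
has nonnegative summable coefficients. Put $M_\pm=\exp(-\sum_{k\ge1}\ell_{\pm k}w^k)$, so that
$$e^{\ell_0}M(w)=M_+(w)M_-(1/w).\tag{10}$$

The series $1/M_\pm$ have nonnegative coefficients. Dividing (10) by $M_-(1/w)$ and comparing positive powers gives $a_j\ge0$. Symmetrically $e_j\ge0$, and $M_-(1)>0$ gives $\sum e_j<1$. The coefficient of $w^{-j}$ in (10) gives $e_j\ge\sum_ia_ie_{j+i}\ge a_1e_{j+1}$.

For $1\le x<1/\tau$, convexity in $\log x$ gives $\sum\mu_kx^k<1$. Hence $\sum\ell_kx^k<\infty$ and $M_+(x)>0$. Letting $x\uparrow1/\tau$ completes (7).

Finally, $\operatorname{Re}(TM_+/M_-)=e^{\ell_0}\operatorname{Re}(MT)/|M_-|^2\ge0$ on $\mathbb T$, and the minimum principle extends this to $\mathbb D$. ∎

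Letting $\kappa\to\infty$ now produces a pair from any accelerated family of tunings.

**Theorem 7.** *Fix $n$ and $c>0$. Suppose that, along a sequence $\kappa\to\infty$, some tunings have rates with $\liminf\sqrt\kappa(1-\tau)\ge c$. Then there is a pair, with $h$ a limit point of $\alpha$, that has the following properties.*

1. *Both $Q$ and $h-(h-1)(1-w)^2Q$ are zero-free in $\mathbb D$.*
2. *$0\le\varepsilon\le1-c^2$.*
3. *There is a series $K=1+\sum_{j\ge1}k_jw^j$, with $k_j\ge0$ and $\delta=\sum k_j<\infty$, such that $KH$ is a Carathéodory function with atom $(1-\varepsilon)(1+\delta)$, and*
$$\sum_{j\ge1}(k_{j+1}-k_j)_+\le2\delta^2.\tag{11}$$

*Proof.* Replace $\tau$ by $\tau+(1-\tau)/\kappa$ and apply Theorem 6. Put
$$K_+=\frac{M_+}{1-\tau w},\qquad K=\frac{K_+}{M_-},\qquad F=K\,(1-\tau w)\,T.$$
The coefficients $r_j=\tau^j(1-\sum_{i\le j}a_i\tau^{-i})$ of $K_+$ are nonnegative and nonincreasing. Hence $K$ has nonnegative coefficients. Since $F$ is a Carathéodory function and $T(\tau)=\kappa$, (1) gives, for $0\le x\le\tau$,
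$$\kappa(1-\tau)^2K(x)\le\kappa(1-\tau)^2K(\tau)=\frac{F(\tau)}{F_0(\tau)}\le\frac{F(x)}{F_0(x)}\le1.\tag{12}$$
In particular, $\tau\to1$.

The polynomials $P_m(w/\tau)$ and $P_1(w/\tau)$ have degree at most $n+1$, equal $1$ at the origin, and have no zeros in $\mathbb D$. Their coefficients are therefore bounded, and so is $\alpha=P_1(1)$.

Pass to a subsequence along which $\alpha\to h$ and these polynomials, $M_\pm$, $K$ and $F$ converge locally uniformly in $\mathbb D$. We keep the same names for the limits. The two polynomials tend to $\Pi_\infty$ and $h-(h-1)\Pi_\infty$ for some $\Pi_\infty$. Both limits are zero-free in $\mathbb D$ by Hurwitz's theorem, and
$$F/K=(1-w)\big(h/\Pi_\infty-(h-1)\big).$$

By (12), $c^2K(1)\le\sigma_0\le1$. Thus $(1-x)F(x)/K(x)$ tends to $2\sigma_0/K(1)\in[2c^2,2]$ as $x\uparrow1$. This forces $h>0$ and $\Pi_\infty=(1-w)^2Q$ with $h/Q(1)=2\sigma_0/K(1)$, which proves everything except (11).

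In the limit $r_1=1-a_1$, and $KM_-=K_+$ reads
$$k_j=r_j+e_j+\sum_{0<i<j}e_ik_{j-i}.$$
So $r_1\le\delta$ and $\sum e_j\le\delta$. The sequence $r_j$ does not increase. By (7), $e_{j+1}-e_j\le r_1e_{j+1}$, and these bounds sum to at most $\delta^2$. The convolution terms also sum to at most $\delta^2$. This proves (11). ∎

It remains to bound $\varepsilon$ from below.

**Theorem 8.** *For $n=2$, every pair in Theorem 7 has $\varepsilon\ge1/13$.*

*Proof.* Write $Q=1-\gamma w$ with $\gamma<1$. For $0<x<1$ we have $K(x)\le1+\delta$, so (1) gives $H(x)\ge(1-\varepsilon)F_0(x)$. That is,
$$\frac h{1-\gamma x}-(h-1)(1-x)^2\ge\frac{h(1+x)}{2(1-\gamma)}.$$
Equality holds at $x=1$. Comparing derivatives there gives $\gamma\le1/3$.

The polynomial $h-(h-1)(1-w)^2Q$ equals $1$ at the origin and is zero-free in $\mathbb D$. Its value at $-1$ and its cubic coefficient therefore give
$$h(3+4\gamma)\le4(1+\gamma),\qquad|(h-1)\gamma|\le1.$$
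If $-5/8\le\gamma\le1/3$, the first bound yields
$$1-\varepsilon\le\frac{2(1+\gamma)}{(3+4\gamma)(1-\gamma)}\le\frac{12}{13},$$
where the last step is equivalent to $(3\gamma-1)(8\gamma+5)\le0$. If $\gamma<-5/8$, the second bound yields $1-\varepsilon\le1/(2|\gamma|)<4/5$. ∎

**Theorem 9.** *Consider pairs as in Theorem 7 along a sequence $n\to\infty$, with $\varepsilon=O(3^{-n})$. Then $h\to9/8$ and $\liminf3^n\varepsilon\ge16/81$.*

*Proof.* Since $(1-\varepsilon)(1+\delta)\le1$, we have $\delta=O(\varepsilon)$. By Theorem 2(b), the nonconstant coefficients of $F=KH$ lie in $[2-4\varepsilon,2]$. Induction in $H=F-(K-1)H$ bounds the coefficients of $H$ in modulus by $2/(1-\delta)$. Hence all coefficients of $H-F_0$ are $O(\varepsilon)$, uniformly in their index. The same holds for $J=(1-w)(H-F_0)$, and (4) reads
$$Q\,(d+J/h)=1.\tag{13}$$

*Step 1: the step size.* For $0<x<1$, the inequality $Q(-x)>0$ gives
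$$1-x+(h-1)(1+x)^2\ge-O(\varepsilon)/(1-x).$$
Thus $\liminf h\ge1$. Along any subsequence we may therefore assume that $b\to b_*\in[0,1]$ and $d\to d_*$.

Suppose that $d_*$ has a zero in $|w|<3$. Choose $R\in(1,3)$ so that $d_*$ has a zero in $|w|<R$ and none on $|w|=R$. The Taylor polynomial $\tilde J$ of $J/h$ of degree $n+1$ is $O(\varepsilon R^n)=o(1)$ on $|w|\le R$.

By Rouché's theorem, $d+\tilde J=\omega Y$, where $\omega$ is monic of degree one or two, its zeros converge inside $|w|<R$, and $Y$ is zero-free on $|w|\le R$. Both $Y$ and $1/Y$ are uniformly bounded on $|w|=R$, and hence inside.

By (13), $\omega Q$ is the Taylor polynomial of $1/Y$ of degree $n+1$. Cauchy's estimates then give $\omega Q-1/Y\to0$ at the zeros of $\omega$. This contradicts the boundedness of $Y$.

So both reciprocal roots of $d_*$ have modulus at most $1/3$. Their product and sum give $b_*\le1/9$ and $1-3b_*\le2/3$, which means $b_*=1/9$. Hence $h\to9/8$.

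Let $z$ be a reciprocal root of $d$ of largest modulus. The same sum and product argument gives
$$|z|\ge1/3,\qquad z\to-1/3.$$

*Step 2: estimates on the closed disc.* The $j$th coefficient of $1/d$ is $O(2^{-j})$. By (13), every coefficient of $Q-1/d$ is $O(\varepsilon\|Q\|_1)$, where $\|Q\|_1$ is the $\ell^1$ norm of the coefficients. Summing over $j<n$ gives $\|Q\|_1=O(1)$. It follows that the $j$th coefficient of $Q$ is $O(2^{-j})$, and that $Q\to(1+w/3)^{-2}$ uniformly on $\overline{\mathbb D}$.

The polynomial $1-dQ=QJ/h$ has degree at most $n+1$ and coefficients $O(\varepsilon)$. So $J=h(1-dQ)/Q$ and $J'$ are $O(n^2\varepsilon)$ on $\overline{\mathbb D}$. Since $J(1)=-2\varepsilon$, the function
$$G=H-(1-\varepsilon)F_0=\frac{J+\varepsilon(1+w)}{1-w}$$
is holomorphic on $\overline{\mathbb D}$, and
$$\max_{\overline{\mathbb D}}|G|=O(n^2\varepsilon),\qquad\operatorname{avg}\operatorname{Re}G=G(0)=\varepsilon.\tag{14}$$

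*Step 3: the factor $K$ helps only at low degrees.* For $|\theta|\le\pi$, define
$$\Delta_l(\theta)=\cot\frac\theta2\sum_{j=1}^l\sin j\theta=\frac{\cos\frac\theta2\,\big(\cos\frac\theta2-\cos(l+\frac12)\theta\big)}{2\sin^2\frac\theta2}.$$
This trigonometric polynomial has degree $l$ and mean $l$, and it satisfies
$$-\tfrac14\le\Delta_l\le\min\{2l^2,\ \sin^{-2}(\theta/2)\}.$$
On $\mathbb T\setminus\{1\}$, the inequality $\operatorname{Re}(KH)\ge0$ and summation by parts give
$$\operatorname{Re}G\ge(1-\varepsilon)\sum_{l\ge1}(k_l-k_{l+1})\Delta_l-O(n^2\varepsilon^2).$$

Let $Z=(1-\varepsilon)\sum_{l\le n/2}(k_l-k_{l+1})_+\Delta_l$. It has degree at most $n/2$, nonnegative mean, and size $O(n^2\varepsilon)$. Some index $l_0\le n/2$ has $k_{l_0}=O(\delta/n)$, so (11) gives
$$\sum_{l>n/2}(k_l-k_{l+1})_+\le k_{l_0}+2\delta^2=O(\varepsilon/n).$$
Using (11) again for the negative differences, we obtain
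$$Z-\operatorname{Re}G\le O(\varepsilon/n)+2\delta^2\sin^{-2}(\theta/2).$$
We apply this bound for $|\theta|\ge n^{-3}$, and the bound $O(n^2\varepsilon)$ for the remaining $\theta$. The result is
$$\operatorname{avg}(Z-\operatorname{Re}G)_+=O(\varepsilon/n).\tag{15}$$

*Step 4: $\operatorname{Re}G$ must oscillate.* The function
$$U(w)=\tfrac12Q(w)Q(1/w)\big(H(w)+H(1/w)\big)$$
is a Laurent polynomial with exponents in $[-n,n]$, because the poles at $1$ cancel. On $\mathbb T$ it equals $|Q|^2\operatorname{Re}G$.

The equation $d(1/z)=0$ means $(h-1)(1-1/z)=F_0(z)$. Therefore
$$\frac{2U(z)}{Q(z)}=Q(1/z)\big(H(z)-F_0(z)\big)+\frac h{1-1/z}.$$
The first term is $O((3/2)^n\varepsilon)=o(1)$. Thus $U(z)/Q(z)\to9/64$, while $Q(z)\to81/64$.

Define
$$B(w)=w^{n+1}\,\frac{Q(1/w)}{Q(w)}\,\frac{1-\bar zw}{w-z}.$$
On $\mathbb T$ we have $|B|=1$ and
$$B\operatorname{Re}G=\frac{w\,(w^nU(w))\,(1-\bar zw)}{Q(w)^2\,(w-z)}.\tag{16}$$
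By Cauchy's formula, $I=\operatorname{avg}(B\operatorname{Re}G)$ equals $z^n(1-|z|^2)U(z)/Q(z)^2$. Since $|z|\ge1/3$,
$$|I|\ge\Big(\frac8{81}-o(1)\Big)3^{-n}.\tag{17}$$

On the circle $|w|=2/3$ we have $B=O((2/3)^n)$. By the maximum principle, the right side of (16) is $O(n^2\varepsilon)$ on that circle, and the Laurent polynomial $Z$ is $O((3/2)^{n/2}n^2\varepsilon)$. Moving the contour there gives, for each fixed $j$,
$$\operatorname{avg}(B^j\operatorname{Re}G)=o(1)\,\varepsilon\quad(j\ge2),\qquad\operatorname{avg}(B^jZ)=o(1)\,\varepsilon\quad(j\ge1).\tag{18}$$

*Step 5: conclusion.* Fix an integer $N\ge2$, and choose $|\lambda|=1$ with $\lambda I=-|I|$. The Fejér kernel
$$\Lambda=1+2\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)\operatorname{Re}\big((\lambda B)^j\big)$$
takes values in $[0,N]$ on $\mathbb T$. By (14), (15) and (18),
$$-o(1)\,\varepsilon\le\operatorname{avg}(\Lambda Z)\le\operatorname{avg}(\Lambda\operatorname{Re}G)+o(1)\,\varepsilon=(1+o(1))\,\varepsilon-2\Big(1-\frac1N\Big)|I|.$$
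Combining this with (17), and then letting $N\to\infty$, proves the theorem. ∎

We can now state the main result, in the original scaling.

**Theorem 10.** *Consider Algorithm 1 under Assumption 1, with arbitrary dimension and initial points.*

(a) *$\underline c_2=\overline c_2=\sqrt{12/13}$. The tuning of Theorem 4 attains this constant.*

(b) *As $n\to\infty$, both $3^n(1-\underline c_n)$ and $3^n(1-\overline c_n)$ tend to $8/81$. Moreover, $\overline c_n<1$ for every $n$.*

(c) *For each $n$, take tunings along a sequence $\kappa\to\infty$ with $\alpha L\to h_n$ and with rates satisfying $\sqrt\kappa(1-\tau)\to c_n$. If $1-c_n=O(3^{-n})$, then $h_n\to9/8$.*

*Proof.* Part (a) follows from Theorems 4, 7 and 8.

For (b), fix a large $n$ and take the pair of Theorem 5. The function $F$ in Theorem 3 equals $H-(h-1)(1-\tau)w$, so that theorem applies for all $\tau$ close to $1$. The corresponding $\kappa$ is continuous in $\tau$ and tends to infinity, so all large $\kappa$ are covered. Hence
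$$\underline c_n\ge\sqrt{1-\varepsilon}=1-\Big(\frac8{81}+o(1)\Big)3^{-n}.$$
Conversely, Theorem 7 shows that $\overline c_n\le1$. Applied with $c=\overline c_n$, it gives pairs with $\varepsilon\le2(1-\overline c_n)=O(3^{-n})$. Theorem 9 then yields $\liminf3^n(1-\overline c_n)\ge8/81$, which proves both limits. Since $\overline c_n$ is nondecreasing in $n$, it is always below $1$.

Part (c) follows from Theorems 7 and 9. ∎

## IV. The Pathway Towards the Proof

The constants come from (4). The oracle limit corresponds to $H=F_0$, that is, to $Q=1/d$. This is never a polynomial, so it must be approximated, and the error is governed by the zero of $d$ nearest the origin. That zero is farthest away when $h=9/8$, where $d=(1+w/3)^2$. This explains both the step size and the factor $3^{-n}$.

Truncating $1/d$ makes $\operatorname{Re}H$ oscillate at a frequency close to $n$. The certificate requires $\operatorname{Re}H\ge0$, and the mean of $\operatorname{Re}H$ is the loss $\varepsilon$. We therefore looked for a nonnegative trigonometric polynomial of least weighted mean with a prescribed value at $z$. This is an extremal problem of the kind studied by Fejér and Szegő [15], and it suggested both $S$ and $B$.

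Other multipliers could conceivably absorb the oscillation at a lower cost. Inequality (11) rules this out. The coefficients of $K$ are almost decreasing, so only a fraction $O(1/n)$ of their mass can act at any one frequency near $n$.

## V. Numerical Results and Discussion

The table evaluates the formulas of Theorem 4 at three values of $\tau$.

| $\kappa$ | $\tau_S$ from [1] | Theorem 4 | Oracle limit $1-1/\sqrt\kappa$ |
|---|---|---|---|
| 3.857 | 0.5729 | 0.5 | 0.4908 |
| 92.82 | 0.9239 | 0.9 | 0.8962 |
| 9235 | 0.9926 | 0.99 | 0.9896 |

As $\kappa\to\infty$, this tuning tends to $(\alpha L,\beta_1,\beta_2)=(16/13,\,4/3,\,-1/3)$. Asymptotically it needs about 26% fewer iterations per digit than the bound of [1], and 15% fewer than the best tuning with one momentum term.

The free step size is essential for the exponential decay in $n$. For the step size $1/L$ of [1] we have $d=1+w$, whose zero lies on $\mathbb T$. The argument in Step 1 of Theorem 9 then shows that the gap is not $O(R^{-n})$ for any $R>1$.

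## VI. Conclusion and Future Work

With a free step size, two constant momentum terms raise the best rate constant of NAM to exactly $\sqrt{12/13}$. With $n$ terms, the distance from the oracle constant is asymptotic to $\frac8{81}3^{-n}$.

Several questions remain open. We have not determined the optimal constant for any individual $n\ge3$, nor whether Theorem 4 is optimal at a fixed $\kappa$. Our lower bounds also let the adversary choose the dimension and all initial points. It would be useful to know what changes in a fixed dimension, or when the initial points coincide.
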